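# An elementary proof of the separation theorem for the generalized uncorrelating transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Ollila and Koivunen on the generalized uncorrelating transform (GUT) in complex-valued independent component analysis (ICA). The theorem concerns an invertible mixture of independent sources, together with a scatter matrix and a spatial pseudo-scatter matrix that exist at the standardized sources and are diagonal under independence. It identifies a Takagi factor and the circularity coefficients, and it shows that every GUT matrix recovers each source whose coefficient is not repeated. When the coefficients are distinct, the whole mixture is therefore separated. Earlier proofs rest on the uniqueness theory of the Takagi or singular value decomposition. Here that theory is replaced by taking absolute values in one scalar equation. Zero and repeated coefficients need no separate treatment.

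**Keywords:** Blind source separation; Circularity coefficient; Independent component analysis; Scatter matrix; Strong-uncorrelating transform

## 1. Introduction

Whitening a complex mixture of independent sources leaves an unknown unitary matrix, and non-circularity of the sources can be used to determine it. The strong-uncorrelating transform (SUT), studied by De Lathauwer and De Moor [1] and by Eriksson and Koivunen [2], does this by diagonalizing the pseudo-covariance matrix of the whitened data. See [3] for a survey and [4] for more general joint diagonalization problems.

Ollila and Koivunen [5] obtained the GUT by replacing the covariance and pseudo-covariance matrices with an arbitrary scatter matrix and spatial pseudo-scatter matrix. Their main result is Theorem 3 of [5] with its Corollaries 2 and 3. It assumes that both functionals exist and are diagonal under independence. It gives a Takagi factorization for the whitened mixture, and concludes that the GUT separates all sources if the circularity coefficients are distinct, and otherwise those whose coefficients are not repeated.

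Exhibiting one GUT matrix that separates is a direct calculation. The substance of the result is that *every* GUT matrix does. In [5] this is deduced from the uniqueness properties of the Takagi factorization. These are stated there without proof, and they are applied in separate cases for zero and non-zero coefficients. For the SUT with distinct coefficients, uniqueness is proved in [2, Theorem 2 and Corollary 1]. That proof uses the singular value decompositions (SVDs) of two competing transforms, and the uniqueness of positive definite square roots, singular values and singular vectors. The real-valued analogue with two scatter matrices [6] relies in the same way on the uniqueness of eigenvectors.

The proof below uses none of these results. The entries $g_{ik}$ of the matrix taking the standardized sources to the outputs satisfy
$$
\kappa_k\, g_{ik}=\lambda_i\, g_{ik}^* ,
$$
where $\kappa_k\ge0$ is the circularity coefficient of source $k$ and $\lambda_i\ge 0$ is that of output $i$. Taking absolute values shows that source $k$ can enter output $i$ only if $\kappa_k=\lambda_i$. Both full and partial separation follow at once.

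The results are those of [5], and the ingredients of the proof are familiar. Theorem 1(a) below is the calculation in [5], shortened by absorbing scales and phases into the sources beforehand. Studying the product of the demixing and mixing matrices is standard in ICA (e.g. [3]). The displayed equation is the usual equation for Takagi vectors (e.g. [7, Appendix D]), written in the coordinates of the sources. Comparing entries is the textbook way to find the matrices that commute with a diagonal matrix [8]. The contribution of this note is to show that these steps alone prove the whole theorem.

Sections 2 and 3 fix the notation and recall the GUT. Section 4 states the results and explains why the distinctness condition is needed, and Section 5 sums up. Complete proofs, which rely on no cited result, are in Appendix A.

## 2. Complex matrices: preliminaries

### 2.1. Notations

All matrices are complex and of size $d\times d$. We write $M^*$, $M^T$ and $M^H$ for the entrywise conjugate, the transpose and the conjugate transpose of $M$. The imaginary unit is $j$, and $\arg 0=0$.

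An *ambiguity matrix* has exactly one non-zero entry in each row and each column. Two matrices are *essentially equal* if one is obtained from the other by left multiplication by an ambiguity matrix. A random vector (r.v.) obtained from another in this way is a *copy* of it.

### 2.2. Takagi factorization

A *Takagi factorization* of a symmetric matrix $M$ is a representation $M=U\Lambda U^T$, where the *Takagi factor* $U$ is unitary and $\Lambda$ is real, non-negative and diagonal. Only the terminology is needed here, and neither existence nor uniqueness is assumed.

## 3. Generalized uncorrelating transform

The following notions are from [5]. In each equivariance identity, the left side is understood to exist whenever the right side does.

**Definition 1.** A *scatter matrix* is a positive definite Hermitian matrix functional $C$ such that
$$
C(Mx)=M\,C(x)\,M^H\quad\text{for every non-singular } M.
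$$
A *spatial pseudo-scatter matrix* is a symmetric matrix functional $P$ such that
$$
P(Ux)=U\,P(x)\,U^T\quad\text{for every unitary } U.
$$

**Definition 2.** A matrix $B$ is a *whitening matrix* of the r.v. $z$ if $C(Bz)=I$. A matrix $W$ is a *GUT matrix* of $z$ if
$$
C(Wz)=I\quad\text{and}\quad P(Wz)=\Lambda=\operatorname{diag}(\lambda_i),\qquad \lambda_i\ge0. \tag{1}
$$
The $\lambda_i$ are its *circularity coefficients*.

The SUT is the case where $C$ and $P$ are the covariance and pseudo-covariance matrices.

A whitening matrix is automatically non-singular. Otherwise $u^HB=0$ for some unit vector $u$, and the non-singular matrix $M=I+uu^H$ satisfies $MB=B$. This gives $I=C(MBz)=MM^H=I+3uu^H$, which is impossible. Thus, when $C(z)$ exists, the whitening matrices are exactly the square-root matrices used in [5], namely those with $B^HB=C(z)^{-1}$.

## 4. Application to ICA

### 4.1. Complex-valued ICA model

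In the ICA model,
$$
z=As, \tag{2}
$$
where $A$ is non-singular and the sources $s_1,\dots,s_d$ are independent. A *separating matrix* is a matrix $W$ for which $WA$ is an ambiguity matrix. The restriction on Gaussian sources made in [5] will not be needed.

**Definition 3.** A matrix functional has the *IC-property* if its value is diagonal at every r.v. with independent components at which it exists.

We keep the label of the standing assumption of [5].

**A7.** Both $C$ and $P$ have the IC-property, and the matrices $C(s)$ and $P(\tilde s)$ exist, where $\tilde s=C(s)^{-1/2}s$.

Here $C(s)$ is diagonal, so its square root is taken entry by entry. Requiring $P$ to exist at $\tilde s$ loses no generality. Indeed, $\tilde s$ and any whitened mixture $Bz$ both have scatter matrix $I$, so they differ by a unitary matrix, and $P$ exists at both or at neither.

### 4.2. GUT is a separating matrix

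The components of $\tilde s$ are independent, so $P(\tilde s)$ is diagonal. Put
$$
\kappa_k=\big|[P(\tilde s)]_{kk}\big|,\qquad \theta_k=\tfrac12\arg\,[P(\tilde s)]_{kk},
$$
$$
K=\operatorname{diag}(\kappa_k),\qquad L=\operatorname{diag}(e^{j\theta_k}),\qquad D=C(s)^{1/2}L .
$$
Then $P(\tilde s)=LKL$, and $D$ is diagonal and non-singular. By Definition 1, the standardized source vector $t=D^{-1}s=L^*\tilde s$ satisfies
$$
z=ADt,\qquad C(t)=I,\qquad P(t)=K. \tag{3}
$$

**Theorem 1.** *Assume the model (2) and A7.*

*(a) For every whitening matrix $B$, the matrix $U=BAD=BA\,C(s)^{1/2}L$ is unitary, and*
$$
P(Bz)=UKU^T
$$
*is a Takagi factorization. Moreover, $(AD)^{-1}$ is a GUT matrix.*

*(b) Let $W$ be any GUT matrix, with circularity coefficients $\lambda_i$, and let $G=(g_{ik})=WAD$. Then*
$$
g_{ik}=0\quad\text{whenever}\quad\lambda_i\ne\kappa_k, \tag{4}
$$
*and $(\lambda_1,\dots,\lambda_d)$ is a permutation of $(\kappa_1,\dots,\kappa_d)$.*

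Part (a) and the last assertion of (b) make up Theorem 3 of [5]. Part (b) applies however $W$ was computed. In particular, if $P(Bz)=V\Lambda V^T$ is any Takagi factorization, then the output $W=V^HB$ of the GUT algorithm in [5] satisfies (1).

By (b), the $\lambda_i$ are distinct exactly when the $\kappa_k$ are. This is condition U1 of [5], and the next statement is Corollary 2 of that paper.

**Corollary 1.** *Assume the model (2) and A7, and let the circularity coefficients be distinct. Then every GUT matrix, and every matrix essentially equal to one, is a separating matrix.*

Distinctness cannot be dropped. If $\kappa_k=\kappa_l$ with $k\neq l$, let $R$ be the real rotation by $\pi/4$ in coordinates $k$ and $l$. Then $C(Rt)=I$ and $P(Rt)=RKR^T=K$. Hence $R(AD)^{-1}$ is a GUT matrix that leaves $s_k$ and $s_l$ mixed.

**Example 1.** For the SUT with zero-mean sources, $\kappa_k=|E[s_k^2]|/E[|s_k|^2]$. Let $s_1$ be uniform on $\{-1,1\}$ and let $s_2$ be uniform on the real interval $[-1,1]$. These sources are non-circular and have different distributions, yet $\kappa_1=\kappa_2=1$. Thus the informal condition in the abstract of [5] (non-identical distributions and at most one circular source) cannot replace U1, which is the hypothesis of the formal result there.

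A repeated coefficient affects only the sources that share it. This is Corollary 3 of [5].

**Corollary 2.** *Assume the model (2) and A7, and let $W$ be any GUT matrix. If $\kappa_k$ occurs only once among $\kappa_1,\dots,\kappa_d$, then exactly one index $i$ has $\lambda_i=\kappa_k$, and $[Wz]_i$ is a non-zero constant multiple of $s_k$. Hence the outputs with non-repeated coefficients form a copy of the sources with non-repeated coefficients.*

## 5. Conclusions

Under the ICA model and A7, the separation property of the GUT follows from the two equivariance rules and the identity $|g|=|g^*|$. The argument needs no SVD, no eigenvalues or eigenvectors, and no existence or uniqueness theorem for the Takagi factorization. It uses only unitary equivariance of $P$, so it covers the full class of GUT matrices in [5], with any pattern of zero or repeated coefficients.

## Appendix A. Proofs

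**Proof of Theorem 1.** (a) We have $Bz=Ut$ with $U$ non-singular, so (3) gives $I=C(Ut)=UU^H$. Thus $U$ is unitary, and therefore $P(Bz)=P(Ut)=UKU^T$. The matrix $(AD)^{-1}$ maps $z$ to $t$, so it is a GUT matrix by (3).

(b) By (a) with $B=W$, the matrix $G$ is unitary and $GKG^T=\Lambda$. Multiplying on the right by $G^*=(G^T)^{-1}$ gives $GK=\Lambda G^*$, that is,
$$
\kappa_k\,g_{ik}=\lambda_i\,g_{ik}^*\qquad\text{for all } i,k.
$$
Since $\kappa_k,\lambda_i\geq0$, taking absolute values gives $(\kappa_k-\lambda_i)|g_{ik}|=0$. This is (4).

The rows and columns of $G$ have unit norm. So by (4), for every real number $c$,
$$
\#\{i:\lambda_i=c\}=\sum_{i:\,\lambda_i=c}\ \sum_{k:\,\kappa_k=c}|g_{ik}|^2=\#\{k:\kappa_k=c\}.
$$
Hence the $\lambda_i$ are a permutation of the $\kappa_k$. $\square$

**Proof of Corollaries 1 and 2.** Suppose that $\kappa_k$ is not repeated. By Theorem 1(b), exactly one index $i$ has $\lambda_i=\kappa_k$, and row $i$ of $G$ vanishes outside position $k$. This row has unit norm, so $g_{ik}\ne0$ and
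$$
[Wz]_i=g_{ik}t_k=\frac{g_{ik}}{[D]_{kk}}\,s_k .
$$
Different such $k$ give different $i$, which proves Corollary 2.

If no coefficient is repeated, this holds for every $k$, so $G$ is an ambiguity matrix. Then so is $EWA=EGD^{-1}$ for every ambiguity matrix $E$, which proves Corollary 1. $\square$
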